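# A short convergence proof for the distributed stochastic zeroth-order Frank-Wolfe algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hou, Zeng and Chen showed that their distributed stochastic zeroth-order Frank-Wolfe algorithm (DSZO-FW) converges at rate $\mathcal O(k^{-1/2})$ on convex problems and $\mathcal O(1/\log k)$ on nonconvex problems. This paper gives a short, self-contained proof of both theorems for the same algorithm and parameters. The momentum estimator is written as a weighted average of terms that are bounded in mean square. This one bound controls both the noise and the increments of the estimator, and one geometric series then handles both consensus and gradient tracking. The resulting constants are no larger than the original ones, and they are polynomial rather than exponential in the inverse spectral gap of the network.

**Keywords:** Frank-Wolfe method, Zeroth-order optimization, Recursive momentum, Gradient tracking

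## 1 Introduction

The Frank-Wolfe (FW) method [4, 8] replaces projections by linear minimizations. When several agents run it on noisy function values, their search directions suffer from sampling noise, finite-difference bias and disagreement across the network. A convergence proof must show that all three errors vanish.

Wai et al. [9] analyzed a deterministic decentralized FW method with gradient tracking. In the centralized stochastic setting, recursive momentum [2] was combined with FW in [10] and, with zeroth-order oracles, in [1]. Decentralized variance-reduced methods were studied in [11] for unconstrained problems and in [5] for submodular maximization. The closest works are those of Hou et al. [7], on a distributed first-order momentum FW method, and of Hou, Zeng and Chen [6], whose theorems on the zeroth-order method DSZO-FW are our subject. Both build on the analysis in [9] and estimate the errors through a chain of separate inductions and recursions.

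Our starting point is known in the centralized setting. Xie et al. [10] expand the momentum error into martingale differences. Zhang, Tran and Cutkosky [12] write the estimator as a running sum of bounded gradient differences; see also Dahan and Levy [3]. The descent argument is the usual one for inexact FW methods [8, 9], and the matrix notation is standard [11]. What we add is an arrangement of these ideas in which most intermediate estimates of [6, 7] become unnecessary (Table 1). The contributions are as follows.

- We compare each finite difference directly with a gradient at the network average. Bias and disagreement then form a single error, and the increments of the local iterates are never estimated.
- We derive both the variance bound and the tracking bound from one inequality, $\|V_k\|_{\mathbb E}\le B$. No moment recursion and no separate initial phase are needed.
- We recover Theorems 1 and 2 of [6], including their explicit constants. No result of the cited papers is assumed.

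**Table 1** Ingredients of the two proofs

| Quantity | Proof in [6] | This paper |
|---|---|---|
| Consensus error | Induction with an initial phase (Lemma 1) | Geometric series |
| Local increments | Separate estimate (Lemma 1) | Not needed |
| Moments of the estimator | Two recursions (Lemmas 7, 8) | Convexity of the norm |
| Tracking error | Second induction with an initial phase (Lemma 2) | The same geometric series |
| Noise of the estimator | Third recursion (Lemma 3) | Pythagoras' theorem |
| Solving the recursions | Imported lemma, used four times (Lemma 5) | One two-line induction |

Section 2 recalls the problem and the algorithm, Sect. 3 states the results, and Sect. 4 concludes. The Appendix contains the proofs.

*Notations* The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. We write $A=[a^i]$ for the $N\times n$ matrix with rows $a^1,\dots,a^N$, and set $J=\frac1N\mathbf 1\mathbf 1^{\mathrm T}$. Random matrices are measured in the Hilbert norm

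$$\|A\|_{\mathbb E}:=\Big(\frac1N\sum_{i=1}^N\mathbb E\|a^i\|^2\Big)^{1/2}.$$

Multiplication by $J$ and conditional expectation are orthogonal projections for this norm. Hence neither they nor their complementary projections increase it.

## 2 Problem statement and algorithm

### 2.1 Problem statement

A network of $N$ agents with weight matrix $W=[w_{ij}]$ seeks a minimizer $x^*$ over $\mathcal X\subseteq\mathbb R^n$ of

$$h(x):=\frac1N\sum_{i=1}^N H_i(x),\qquad H_i(x):=\mathbb E\big[h_i(x,\xi^i)\big].$$

Agent $i$ can only evaluate $h_i(\cdot,\xi^i)$. The samples $\xi_k=(\xi_k^1,\dots,\xi_k^N)$, $k\ge1$, are independent copies of $(\xi^1,\dots,\xi^N)$, and $\mathbb E_k$ denotes expectation given $\xi_1,\dots,\xi_{k-1}$.

### 2.2 The algorithm

Throughout, the parameters are

$$\beta_k=\frac2{k+1},\qquad \gamma_k=\frac2{k+2}=\beta_{k+1},\qquad 0<\rho_k\le\frac{D}{\sqrt n\,(k+2)},\tag{1}$$

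where $D>0$ is any constant. The value used in [6] is given in Remark 2. The gradient estimator with radius $\rho_k$ is

$$\hat\nabla_k f(x):=\sum_{j=1}^n\frac{f(x+\rho_ke_j)-f(x-\rho_ke_j)}{2\rho_k}\,e_j .$$

**Algorithm 1** DSZO-FW [6]

Fix $x_1^i\in\mathcal X$. For $k=1,2,\dots$, agent $i$ computes

$$\bar x_k^i=\sum_j w_{ij}x_k^j,\tag{2}$$

$$g_k^i=(1-\beta_k)g_{k-1}^i+\hat\nabla_kh_i(\bar x_k^i,\xi_k^i)-(1-\beta_k)\hat\nabla_{k-1}h_i(\bar x_{k-1}^i,\xi_k^i),\tag{3}$$

$$y_k^i=\sum_jw_{ij}y_{k-1}^j+g_k^i-g_{k-1}^i,\qquad s_k^i=\sum_jw_{ij}y_k^j,\tag{4}$$

$$z_k^i\in\operatorname*{argmin}_{\phi\in\mathcal X}\langle s_k^i,\phi\rangle,\qquad x_{k+1}^i=\bar x_k^i+\gamma_k(z_k^i-\bar x_k^i).\tag{5}$$

Terms with index $0$ are omitted, so $y_1^i=g_1^i=\hat\nabla_1h_i(\bar x_1^i,\xi_1^i)$. Ties in (5) are broken by a fixed measurable rule. The input line in [6] sets $s_1^i=y_1^i$, and the proof covers this choice as well.

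## 3 Assumptions and convergence analysis

### 3.1 Assumptions and facts

The following assumptions are in force from now on.

**Assumption 1** $W$ is nonnegative and doubly stochastic, and the spectral norm $\lambda$ of $W-J$ is less than $1$.

**Assumption 2** $\mathcal X$ is a convex compact set of diameter at most $d$.

**Assumption 3** The functions $H_i$ and $h_i(\cdot,\xi^i)$ have $L$-Lipschitz gradients on a convex set containing all points $x\pm\rho_ke_j$ with $x\in\mathcal X$.

**Assumption 4** $\mathbb E\|\nabla h_i(x,\xi^i)-\nabla H_i(x)\|^2\le\delta^2$ for all $i$ and all $x\in\mathcal X$.

As in [6], let $l$ be any constant with $\mathbb E\|\nabla h_i(x,\xi^i)\|^2\le l^2$ for all $i$ and $x\in\mathcal X$. One choice is $l=\delta+\max_{i,\,x\in\mathcal X}\|\nabla H_i(x)\|$.

*Remark 1* These are the hypotheses of [6] in the form in which they are used there. The condition on $\lambda$ is Fact 1 of [6]. Smoothness along the finite-difference segments, which may leave $\mathcal X$, is used in Fact 3 of [6].

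Capital letters denote the stacked variables of Algorithm 1, for example $X_k=[x_k^i]$ and $WX_k=[\bar x_k^i]$. Let $\bar x_k:=\frac1N\sum_ix_k^i$.

**Fact 1** *All $x_k^i$ and $\bar x_k^i$ lie in $\mathcal X$. Moreover, $JY_k=JG_k$ and*

$$\bar x_{k+1}-\bar x_k=\frac{\gamma_k}N\sum_i(z_k^i-\bar x_k),\qquad\text{so that}\qquad\|\bar x_{k+1}-\bar x_k\|\le\gamma_kd.$$

*Proof* Steps (2) and (5) form convex combinations. For the two identities, average (4) and (5) over $i$, using $JW=J$ and $Y_1=G_1$. □

**Fact 2** *If $f=H_i$ or $f=h_i(\cdot,\xi^i)$, then for $x,x'\in\mathcal X$,*

$$\|\hat\nabla_kf(x)-\nabla f(x')\|\le L\|x-x'\|+LD\beta_k/2 .$$

*Proof* By the mean value theorem, coordinate $j$ of $\hat\nabla_kf(x)$ equals $\partial_jf(x+t_je_j)$ for some $|t_j|\le\rho_k$. Hence $\|\hat\nabla_kf(x)-\nabla f(x)\|\le\sqrt nL\rho_k\le LD\beta_k/2$. Now add $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$. □

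### 3.2 Convergence analysis

We use four constants:

$$\kappa:=(1-\lambda)^{-2},\qquad R:=L(\kappa d+D/2),\qquad B:=l+Ld+2R,\qquad M:=14\kappa dB.$$

The first lemma is the only place where the spectral gap is used. It will be applied to $X_k$ and to $Y_k$.

**Lemma 1** *Suppose that $\|A_1-JA_1\|_{\mathbb E}\le b$, and that $\|A_k-WA_{k-1}\|_{\mathbb E}\le b\beta_k$ for $k\ge2$. Then for all $k\ge1$,*

$$\|WA_k-JA_k\|_{\mathbb E}\le\|A_k-JA_k\|_{\mathbb E}\le\kappa b\beta_k .$$

Next we stack the finite differences at the local points and the gradients at the average point:

$$\Phi_k(\xi):=[\hat\nabla_kh_i(\bar x_k^i,\xi^i)],\qquad \Psi_k(\xi):=[\nabla h_i(\bar x_k,\xi^i)],$$

$$F_k:=[\hat\nabla_kH_i(\bar x_k^i)],\qquad Q_k:=[\nabla H_i(\bar x_k)].$$

Every row of $JQ_k$ equals $\nabla h(\bar x_k)$. Update (3) becomes the running average

$$G_k=(1-\beta_k)G_{k-1}+\beta_kV_k,\qquad V_k:=\frac{\Phi_k(\xi_k)-(1-\beta_k)\Phi_{k-1}(\xi_k)}{\beta_k}.\tag{6}$$

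The key estimate is that $V_k$ stays bounded despite the division by $\beta_k$.

**Lemma 2** *For all $k\ge1$, $\|F_k-Q_k\|_{\mathbb E}\le R\beta_k$ and $\|V_k\|_{\mathbb E}\le B$.*

A running average of bounded terms moves slowly and has small noise. These two properties give the accuracy of the search directions.

**Lemma 3** *For all $k\ge1$, $\|S_k-JQ_k\|_{\mathbb E}\le\frac72\kappa B\sqrt{\beta_k}$.*

Both theorems follow from one descent inequality for the FW-gap

$$p_k:=\max_{x\in\mathcal X}\langle\nabla h(\bar x_k),\bar x_k-x\rangle\ge0.$$

**Lemma 4** *For all $k\ge1$,*

$$\mathbb E[h(\bar x_{k+1})]\le\mathbb E[h(\bar x_k)]-\gamma_k\mathbb E[p_k]+\frac M{(k+2)^{3/2}}.\tag{7}$$

Lemmas 1–4 are proved in Appendices A.1–A.4.

**Theorem 1** (Convex objective) *Under Assumptions 1–4 and the choice (1), if $h$ is convex on $\mathcal X$, then for all $k\ge1$,*

$$\mathbb E[h(\bar x_{k+1})]-h(x^*)\le\frac{\max\{\sqrt3\,(h(\bar x_1)-h(x^*)),\,M\}}{\sqrt{k+3}}.$$

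**Theorem 2** (Nonconvex objective) *Under Assumptions 1–4 and the choice (1), for all $K\ge1$,*

$$\mathbb E\Big[\min_{1\le k\le K}p_k\Big]\le\frac{h(\bar x_1)-\mathbb E[h(\bar x_{K+1})]+M\sum_{k=1}^K(k+2)^{-3/2}}{\log_2(K+2)-1}.$$

The proofs are in Appendices A.5 and A.6.

An iteration costs each agent at most $4n$ function values and one linear minimization. In the convex case, expected accuracy $\epsilon$ therefore takes $\mathcal O(nM^2/\epsilon^2)$ function values and $\mathcal O(M^2/\epsilon^2)$ linear minimizations, apart from the contribution of the initial gap. In the nonconvex case $2^{\mathcal O(1/\epsilon)}$ iterations suffice, since the sum in Theorem 2 is at most $\sqrt2$.

*Remark 2* Theorems 1 and 2 imply those of [6] with the constants stated there. Let $k_0$ be the least positive integer with $\lambda\le(k_0/(k_0+1))^2$. That paper takes

$$D=d+2k_0\sqrt N d,\qquad C_2=k_0^3\,4^{k_0-1}N\big(60L^2D^2+12(2l^2+\psi_2)\big),$$

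and its quantities $\psi_2$ and $C_3$ satisfy $\psi_2\ge28L^2D^2+8l^2$ and $C_3\ge0$ by definition. Put $\Lambda:=(18L^2D^2+12C_2+6C_3)^{1/2}$. Appendix A.7 checks that

$$M\le2d\Lambda.\tag{8}$$

Theorem 1 of [6] has the numerator $\max\{\sqrt3(h(\bar x_1)-h(x^*)),\,2Ld^2+2d\Lambda\}$, which is therefore at least ours. Theorem 2 of [6], which is meaningful for $K\ge3$, has the bound

$$\frac{h(\bar x_1)-h(\bar x_{K+1})+4Ld+c\Lambda}{\log_2K-1},\qquad c\ge\sum_{k=1}^K\frac{4d}{(k+2)^{3/2}},$$

where the random term $h(\bar x_{K+1})$ is to be read in expectation. By (8), our numerator is no larger, even if the term $4Ld$ is deleted, and our denominator is larger.

*Remark 3* The constant $\Lambda$ grows at least like $2^{k_0}$, and $k_0\sim2/(1-\lambda)$ as $\lambda\to1$. For the same $D$, the constant $M$ grows only polynomially in $(1-\lambda)^{-1}$. For $D=d$ we obtain

$$M\le\frac{14\,dl}{(1-\lambda)^2}+\frac{56\,Ld^2}{(1-\lambda)^4},$$

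with no explicit dependence on $N$. We do not claim that these exponents are optimal.

## 4 Conclusions

Both convergence theorems for DSZO-FW follow from a geometric series for the network, a uniform bound on the terms averaged by the momentum step, and the usual FW descent inequality. The argument also removes the exponential network factor from the constants, and in the convex case it needs convexity only of the global objective.

## Appendix

### A.1 Proof of Lemma 1

Let $u_k:=\|A_k-JA_k\|_{\mathbb E}$. Since $(I-J)W=W-J=(W-J)(I-J)$, we have

$$\|(I-J)WA_k\|_{\mathbb E}=\|WA_k-JA_k\|_{\mathbb E}\le\lambda u_k.$$

This proves the first inequality, and it gives $u_k\le\lambda u_{k-1}+b\beta_k$ for $k\ge2$. Also $u_1\le b\beta_1$, and $\beta_{k-m}/\beta_k=1+\frac m{k+1-m}\le m+1$ for $0\le m<k$. Therefore

$$u_k\le b\sum_{m=0}^{k-1}\lambda^m\beta_{k-m}\le b\beta_k\sum_{m\ge0}(m+1)\lambda^m=\kappa b\beta_k.\qquad\square$$

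### A.2 Proof of Lemma 2

By (5), $X_k-WX_{k-1}=\beta_k[z_{k-1}^i-\bar x_{k-1}^i]$. Thus Lemma 1 applies to $X_k$ with $b=d$ and gives $\|[\bar x_k^i-\bar x_k]\|_{\mathbb E}\le\kappa d\beta_k$. Applying Fact 2 to each row, we get, for any random $\xi$,

$$\|\Phi_k(\xi)-\Psi_k(\xi)\|_{\mathbb E}\le R\beta_k,\qquad\|F_k-Q_k\|_{\mathbb E}\le R\beta_k.\tag{9}$$

With every $\Phi$ and $\Psi$ evaluated at $\xi_k$,

$$\beta_kV_k=\beta_k\Psi_k+(1-\beta_k)(\Psi_k-\Psi_{k-1})+(\Phi_k-\Psi_k)-(1-\beta_k)(\Phi_{k-1}-\Psi_{k-1}).$$

The first term has norm at most $l\beta_k$, because $\xi_k$ is independent of $\bar x_k$. The second has norm at most $Ld\beta_k$, by smoothness and Fact 1. Each of the last two has norm at most $R\beta_k$, by (9) and $(1-\beta_k)\beta_{k-1}=\frac{k-1}k\beta_k$. (For $k=1$, the second and fourth terms are absent.) Hence $\|V_k\|_{\mathbb E}\le l+Ld+2R=B$. □

### A.3 Proof of Lemma 3

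The points $\bar x_k^i$ and $\bar x_{k-1}^i$ are determined by $\xi_1,\dots,\xi_{k-1}$. The definition of $V_k$ therefore gives $F_k=(1-\beta_k)F_{k-1}+\beta_k\mathbb E_k[V_k]$. After multiplication by $k(k+1)$, this identity and (6) telescope to

$$G_k=\sum_{t=1}^k\omega_tV_t,\qquad F_k=\sum_{t=1}^k\omega_t\mathbb E_t[V_t],\qquad\omega_t:=\frac{2t}{k(k+1)}.$$

The weights are positive, sum to $1$, and are at most $\beta_k$.

The martingale differences $V_t-\mathbb E_t[V_t]$ are pairwise orthogonal, and by Lemma 2 they have norm at most $B$. Hence

$$\|G_k-F_k\|_{\mathbb E}^2\le B^2\sum_{t=1}^k\omega_t^2\le B^2\beta_k.\tag{10}$$

By convexity of the norm, $\|G_k\|_{\mathbb E}\le B$ for every $k$. In particular $\|Y_1\|_{\mathbb E}\le B$, and by (4) and (6),

$$\|Y_k-WY_{k-1}\|_{\mathbb E}=\beta_k\|V_k-G_{k-1}\|_{\mathbb E}\le2B\beta_k.$$

So Lemma 1 applies to $Y_k$ with $b=2B$. Since $S_k$ is $WY_k$ (or $Y_1$ when $k=1$) and $JY_k=JG_k$, we get

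$$\|S_k-JG_k\|_{\mathbb E}\le2\kappa B\beta_k.\tag{11}$$

Finally,

$$S_k-JQ_k=(S_k-JG_k)+J(G_k-F_k)+J(F_k-Q_k).$$

By (9)–(11), this has norm at most $2\kappa B\beta_k+B\sqrt{\beta_k}+R\beta_k$. The claim follows from $\beta_k\le1\le\kappa$ and $R\le B/2$. □

### A.4 Proof of Lemma 4

Let $v\in\mathcal X$ attain the maximum defining $p_k$. By (5), $\langle s_k^i,z_k^i-v\rangle\le0$, so

$$\langle\nabla h(\bar x_k),z_k^i-\bar x_k\rangle=-p_k+\langle\nabla h(\bar x_k),z_k^i-v\rangle\le-p_k+d\,\|\nabla h(\bar x_k)-s_k^i\|.$$

Smoothness of $h$ and Fact 1 now give

$$h(\bar x_{k+1})\le h(\bar x_k)-\gamma_kp_k+\gamma_kd\Big(\frac1N\sum_i\|\nabla h(\bar x_k)-s_k^i\|+\frac{Ld\gamma_k}2\Big).$$

By the Cauchy–Schwarz inequality, Lemma 3 and $Ld\gamma_k\le\kappa B\sqrt{\beta_k}$, the bracket has expectation at most $4\kappa B\sqrt{\beta_k}$. Since $\beta_k\le3/(k+2)$ and $8\sqrt3<14$, we obtain (7). □

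### A.5 Proof of Theorem 1

Let $\Delta_k:=\mathbb E[h(\bar x_k)]-h(x^*)$ and $C:=\max\{\sqrt3\Delta_1,M\}$. Convexity gives $\mathbb E[p_k]\ge\Delta_k$. The bound $\Delta_k\le C/\sqrt{k+2}$ holds for $k=1$. If it holds for $k$, then by (7),

$$\Delta_{k+1}\le\frac k{k+2}\Delta_k+\frac M{(k+2)^{3/2}}\le\frac{C(k+1)}{(k+2)^{3/2}}\le\frac C{\sqrt{k+3}},$$

where the last step uses $(k+1)(k+3)\le(k+2)^2$. □

### A.6 Proof of Theorem 2

Summing (7) over $k\le K$ shows that $\mathbb E[\min_{k\le K}p_k]\sum_{k=1}^K\gamma_k$ is at most the stated numerator. By convexity, $2^{-\gamma}\le1-\gamma/2$ on $[0,1]$, so $\gamma_k\ge\log_2\frac{k+2}{k+1}$. Hence $\sum_{k=1}^K\gamma_k\ge\log_2(K+2)-1$. □

### A.7 Proof of (8)

This computation serves only to compare constants with [6]. The definition of $k_0$ gives

$$\frac1{1-\lambda}\le\frac{(k_0+1)^2}{2k_0+1}\le\frac{k_0+2}2,\qquad\text{so}\qquad\kappa\le\frac{(k_0+2)^2}4\le\frac94\,2^{k_0-1}.$$

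The last inequality is an equality at $k_0=1$, and its left side grows by a factor of at most $16/9$ when $k_0$ increases by one.

Next, $1+2\kappa\le1+(k_0+2)^2/2\le2k_0(1+2k_0)$ and $D\ge(1+2k_0)d$. Thus

$$B=l+(1+2\kappa)Ld+LD\le l+(2k_0+1)LD\le k_0(l+3LD).$$

By the Cauchy–Schwarz inequality, $B^2\le4k_0^2T$, where $T:=l^2+3L^2D^2$. The lower bound on $\psi_2$ gives

$$C_2\ge k_0^3\,4^{k_0-1}(120\,l^2+396L^2D^2)\ge120\,k_0^3\,4^{k_0-1}T.$$

Therefore

$$\Big(\frac M{2d}\Big)^2=49\kappa^2B^2\le993\,k_0^2\,4^{k_0-1}T\le12C_2\le\Lambda^2.\qquad\square$$

## References

1. Z. Akhtar, K. Rajawat, Zeroth and first order stochastic Frank-Wolfe algorithms for constrained optimization. IEEE Trans. Signal Process. **70**, 2119–2135 (2022)
2. A. Cutkosky, F. Orabona, Momentum-based variance reduction in non-convex SGD, in *Adv. Neural Inf. Process. Syst.* (2019). arXiv:1905.10018
3. T. Dahan, K.Y. Levy, $\mu^2$-SGD: stable stochastic optimization via a double momentum mechanism. arXiv:2304.04172
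4. M. Frank, P. Wolfe, An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**(1–2), 95–110 (1956)
5. H. Gao, H. Xu, S. Vucetic, Sample efficient decentralized stochastic Frank-Wolfe methods for continuous DR-submodular maximization, in *Proc. Int. Joint Conf. Artif. Intell.* (2021), pp. 3501–3507
6. J. Hou, X. Zeng, C. Chen, Distributed gradient-free and projection-free algorithm for stochastic constrained optimization. Auton. Intell. Syst. (2024)
7. J. Hou, X. Zeng, G. Wang, J. Sun, J. Chen, Distributed momentum-based Frank-Wolfe algorithm for stochastic optimization. IEEE/CAA J. Autom. Sin. **10**(3) (2023). arXiv:2208.04053
8. M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, in *Proc. Int. Conf. Mach. Learn.* (2013), pp. 427–435
9. H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines, Decentralized Frank-Wolfe algorithm for convex and nonconvex problems. IEEE Trans. Autom. Control **62**(11), 5522–5537 (2017)
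10. J. Xie, Z. Shen, C. Zhang, B. Wang, H. Qian, Efficient projection-free online methods with stochastic recursive gradient, in *Proc. AAAI Conf. Artif. Intell.* (2020). arXiv:1910.09396
11. R. Xin, U.A. Khan, S. Kar, A hybrid variance-reduced method for decentralized stochastic non-convex optimization, in *Proc. Int. Conf. Mach. Learn.* (2021). arXiv:2102.06752
12. Q. Zhang, H. Tran, A. Cutkosky, Differentially private online-to-batch for smooth losses, in *Adv. Neural Inf. Process. Syst.* (2022). arXiv:2210.06593
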